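# The limit of closed-form separation for the unsplittable flow arc-set polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the closed-form separation results of Chen, Chen, Yang and Dai for the unsplittable flow arc-set polyhedron can be extended. Keeping their assumptions on the capacities, we let $k$ be the least number such that, after any $k$ of the $n$ commodities are removed, the others fit into one additional module of the smallest facility. Their results cover $k\le 1$. For $k\le 3$ and $n\ge7$, we give a closed form that is evaluated in linear time once the demands are sorted. For $k=4$, we prove that no such result exists, even with a single facility and integer demands of size $O(n^4)$. Every bounded-depth expression built from arithmetic operations, sorting and case distinctions that decides exactly whether a violated inequality exists has worst-case size $2^{\Omega(n)}$. This bound is unconditional and is tight up to a logarithmic factor in the exponent. Furthermore, arbitrary linear programs can be embedded in the case $k=4$, whose membership problem is therefore P-complete.

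## 1 Introduction

In unsplittable capacitated network design, each commodity follows a single path, and capacity is bought on the arcs in integer numbers of modules. Strong cutting planes for this problem come from the capacity constraint of a single arc. Let $Q=\{1,\dots,n\}$ be the set of commodities, with demands $a_q>0$. Let $T=\{1,\dots,|T|\}$ be the set of facilities, with module capacities $0<b_1\le\dots\le b_{|T|}$, and let $c$ be the existing capacity. The *unsplittable flow arc-set polyhedron* is $P=\operatorname{conv}(X)$, where

$$X=\Big\{(x,y)\in\{0,1\}^{n}\times\mathbb Z_+^{|T|}:\ \sum_{q\in Q}a_qx_q\le\sum_{t\in T}b_ty_t+c\Big\}.$$

Families of valid inequalities for $P$ were found by Brockmüller et al. [2], Atamtürk and Rajan [1], and van Hoesel et al. [11]. Greening et al. [10] recently studied a variant with binary capacity variables. Chen et al. [3] solved the separation problem over $P$ exactly by row generation. They also found closed forms for two situations: all commodities fit into one additional module, or they do so once any single commodity is removed. These formulas settled between 31% and 67% of the separation calls on their three testsets.

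It is natural to continue this sequence. We call the number of commodities that have to be removed, in the worst case, the *deficiency* $k$ of the arc set. For fixed $k$, separation is a linear program of polynomial size, so NP-hardness places no limit on how far the formulas might extend. We show that they extend by exactly two steps. Under the assumptions of [3], recalled in Sect. 2, our results are as follows.

1. For $1\le k\le3$ and $n\ge7$, the separation problem has a closed form that takes $O(n+|T|)$ operations after sorting the demands (Theorem 1).
2. For $k\le4$, every linear system with $N$ nonzero coefficients, all equal to $\pm1$, and with variables in $[0,1]$ can be embedded in a single-facility arc set with at most $8N$ commodities (Theorem 2). Consequently, the membership problem is P-complete (Corollary 1).
3. There are single-facility arc sets with $k\le4$ and integer demands at most $2n^4$ for which every exact closed form of bounded depth has size $2^{\Omega(n)}$. Every exact closed form of polynomial size for these sets has depth $\Omega(\sqrt{n/\log n})$ (Theorem 3).

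The closed forms in the third result may use arbitrary real constants and arbitrary precomputation on the data. The same bound holds already for $k=0$ if either of two assumptions of [3] is dropped (Proposition 4).

Complete descriptions of special knapsack polytopes are surveyed in [12]. The hardness results that we know of are of a different kind from ours. They establish NP-hardness [1, 5], or lower bounds on extended formulations of knapsack polytopes [16], most recently $2^{\Omega(n)}$ by Pelleriti and Pokutta [15]. Neither kind applies to bounded deficiency, where separation takes polynomial time and $P$ has a compact extended formulation. We are not aware of an earlier lower bound for this case.

Several ingredients of our proofs have precedents. Embeddings of all linear programs are known for three-way transportation polytopes [4] and for various combinatorial relaxations [17]. Our cycles of triples adapt the truth-setting component for three-dimensional matching [8]. Deriving depth bounds from parametric problems with many breakpoints is due to Mulmuley [13]. The polygon that we embed comes from Yarotsky's interpolation of the parabola [19] and is a large shadow of a sparse system in the sense of [9].

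The paper is organized as follows. Sect. 2 defines the deficiency and the notion of a closed form. Sect. 3 treats deficiency at most three, and Sect. 4 treats deficiency four. Sect. 5 lists some open questions.

Throughout, $\boldsymbol e$ is the all-ones vector, $\boldsymbol e^q$ and $\boldsymbol f^t$ are the unit vectors of $\mathbb R^n$ and $\mathbb R^{|T|}$, and $\chi^R$ is the incidence vector of $R\subseteq Q$. We write $u(R)=\sum_{q\in R}u_q$ and denote the linear relaxation of $X$ by $X_{\rm LP}$. We often use that $P$ is *monotone*: if $(x,y)\in P$, $\boldsymbol 0\le x'\le x$ and $y'\ge y$, then $(x',y')\in P$.

## 2 Separation problem and closed forms

### 2.1 Deficiency of the arc set

For $(\bar x,\bar y)\in X_{\rm LP}$, the separation problem of [3] is

$$v(\bar x,\bar y)=\max\big\{\alpha^\top\bar x-\beta^\top\bar y-\gamma:\ \alpha^\top x\le\beta^\top y+\gamma\text{ is valid for }P,\ \beta_1=1\big\}.\tag{1}$$

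Its value is positive exactly when $(\bar x,\bar y)\notin P$. Put

$$r=\max\{\lceil -c/b_1\rceil,0\},\qquad B=b_1(r+1)+c,\qquad \lambda=a(Q)-B.$$

Thus $r$ modules of facility 1 are needed to carry no flow at all, $B$ is the capacity with one more module, and $\lambda$ is the overflow. The closed forms in [3] assume that

- **(A1)** $a_q\le b_1$ for all $q\in Q$;
- **(A2)** $b_1r+c<a_q$ for all $q\in Q$;
- **(A3)** $a(Q)\le b_t+c$ for all $t\in T\setminus\{1\}$.

We call $R\subseteq Q$ a *relief set* if $a(R)\ge\lambda$, that is, if $Q\setminus R$ fits into capacity $B$. The *deficiency* is the least $k$ such that every set of $k$ commodities is a relief set. Propositions 5 and 7 of [3] treat $k=0$, and Propositions 6 and 8 treat $k=1$.

For $k\ge1$, define

$$D=\{u\in\mathbb R^n_+:\ u(R)\ge1\text{ for all relief sets }R\}.$$

Only relief sets with at most $k$ elements are needed in this description. Blocking duality [7] states that

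$$\operatorname{conv}\{\chi^R: R\text{ a relief set}\}+\mathbb R^n_+=\{z\ge\boldsymbol 0:\ u^\top z\ge1\text{ for all vertices }u\text{ of }D\}.\tag{2}$$

**Proposition 1.** *Suppose that $T=\{1\}$, (A2) holds, $k\ge1$ and $n\ge2k+1$. Let $\mathcal L\subseteq D$ contain all vertices of $D$. Then $u(Q)\ge2$ for all $u\in D$, and $P$ is described by $\boldsymbol 0\le x\le\boldsymbol e$ and*

$$x_q\le y_1-r,\qquad q\in Q,\tag{3}$$

$$\frac{u^\top x}{u(Q)-1}\le y_1-r,\qquad u\in\mathcal L,\tag{4}$$

$$u^\top x-u(Q)+2\le y_1-r,\qquad u\in\mathcal L.\tag{5}$$

*Proof.* There are two disjoint relief sets, so $u(Q)\ge2$.

Let $|R|=k$ and $q\notin R$. Any $n-k\ge k+1$ commodities fit into $B$. Hence $a(R)\le B-a_q<b_1$ by (A2), and so $a(Q)<B+b_1$. Write $\hat y=y_1-r$. It follows that $X$ consists of

- the point with $x=\boldsymbol 0$ and $\hat y=0$;
- the points with $x=\boldsymbol e-\chi^R$ for a relief set $R$, and $\hat y=1$;
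- all integer points with binary $x$ and $\hat y\ge2$.

Inequalities (3)–(5) hold in each of these cases.

Conversely, let $(x,y_1)$ satisfy the system. If $\hat y=0$ or $\hat y\ge2$, it clearly belongs to $P$.

If $0<\hat y\le1$, then $z=\boldsymbol e-x/\hat y$ is nonnegative by (3) and satisfies $u^\top z\ge1$ for $u\in\mathcal L$ by (4). By (2) and monotonicity, $(x/\hat y,r+1)\in P$. Our point lies on the segment from this point to $(\boldsymbol 0,r)$.

If $1<\hat y<2$, then $z=(\boldsymbol e-x)/(2-\hat y)$ satisfies $u^\top z\ge1$ by (5). Hence $z\ge z'$ for a convex combination $z'$ of incidence vectors of relief sets. The point

$$(2-\hat y)(\boldsymbol e-z',r+1)+(\hat y-1)(\boldsymbol e,r+2)$$

belongs to $P$, has last coordinate $y_1$, and has first component at least $x$. Monotonicity completes the proof. ∎

For a single facility, put $\varphi(x)=\min\{y_1:(x,y_1)\in P\}$. A valid inequality with $\beta_1=1$ is violated at $(\bar x,\bar y_1)$ by at most $\varphi(\bar x)-\bar y_1$. Under the hypotheses of Proposition 1, a most violated inequality among (3)–(5) attains this value and therefore solves (1).

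### 2.2 Closed forms

A lower bound requires a definition of a closed form. We choose a generous one.

**Definition 1.** A *closed form* is an acyclic network with one output node, whose input nodes are the coordinates of $(\bar x,\bar y)$. Every other node is of one of three types.

1. An *affine node* computes an affine function, with arbitrary real coefficients, of any number of earlier nodes.
2. A *selection node* returns the value of one of any number of earlier nodes. Its choice is an arbitrary function of the signs and the relative order of their values.
3. A *nonlinear node* computes the product or the quotient of two earlier nodes, with the convention $f/0=0$.

The *size* $s$ is the number of nodes, including the inputs, and the *depth* $d$ is the length of a longest path. The closed form is *linear* if it has no nonlinear nodes. It *decides* $P$ if, on $X_{\rm LP}$, its output is positive exactly at the points outside $P$.

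The network may depend on $a$, $b$ and $c$ in any way, so sorting or rounding the data is free. Selection nodes provide maxima, absolute values, order statistics and case distinctions. A formula for the value of (1) decides $P$. So does a formula for an optimal inequality, after one layer of products and one sum. The formulas of [3] give linear closed forms of size $O(n+|T|)$ and bounded depth.

## 3 Closed forms: deficiency at most three

### 3.1 Single facility

Let $1\le k\le3$, and number the commodities so that $a_1\le\dots\le a_n$. Call $q$ *heavy* if $a_q\ge\lambda$ and *light* otherwise. For a light commodity $i$, let

$$J_i=\{j<i:\ a_j+a_i<\lambda\},\qquad N_i=\{q\ne i:\ a_q+a_i\ge\lambda\}.$$

For $\{i\}\subseteq I\subseteq J_i\cup\{i\}$ and $0\le\theta\le\frac12$, define the vector $u^{I,\theta}$ by

$$u^{I,\theta}_q=\begin{cases}\theta,&q\in I;\\ 1,&q\text{ is heavy};\\ 1-\theta,&q\text{ is light and }q\in N_i;\\ 1/2,&\text{otherwise}.\end{cases}$$

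Let $u^0$ be equal to $1$ on the heavy commodities and to $\frac12$ on the light ones. Let $\mathcal L_3$ consist of $u^0$ and, for all light $i$ and all $j\in J_i$, the vectors

$$u^{\{i\},\,0},\qquad u^{J_i\cup\{i\},\,1/3},\qquad u^{\{i,j\},\,1/4},\qquad \boldsymbol e-\boldsymbol e^i-\boldsymbol e^j.\tag{6}$$

There are at most $n^2+n+1$ vectors in $\mathcal L_3$.

**Proposition 2.** *If $1\le k\le3$ and $n\ge3$, then $\mathcal L_3\subseteq D$, and $\mathcal L_3$ contains every vertex of $D$.*

The proof is in the appendix. For $n\ge7$ and under (A2), Propositions 1 and 2 give an explicit description of $P$, which may contain redundant inequalities. If $k=1$, then $\mathcal L_3=\{\boldsymbol e\}$, and (3)–(5) are the three types of inequalities in [3, Proposition 6(b)].

**Example 1.** Consider

$$6x_1+7x_2+11x_3+12x_4+12x_5+17x_6+25x_7\le70y_1.$$

Here $\lambda=20$ and $k=3$. The vector $u^{\{1,2\},1/4}=(\frac14,\frac14,\frac12,\frac12,\frac12,\frac34,1)$ turns (4) into

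$$x_1+x_2+2x_3+2x_4+2x_5+3x_6+4x_7\le11y_1.$$

This inequality is tight at the origin and at $(\boldsymbol e-\chi^R,1)$ for

$$R=\{1,2,3\},\ \{3,4\},\ \{3,5\},\ \{4,5\},\ \{1,6\},\ \{2,6\},\ \{7\}.$$

These eight points are affinely independent, so it defines a facet. It cuts off the point of $X_{\rm LP}$ with $\bar x=(0.5,0.5,0.4,0.5,0.5,0.5,0.6)$ and $\bar y_1=0.67$.

### 3.2 Multifacility

The passage to several facilities uses the substitution from the proofs of Propositions 7 and 8 in [3]. Let $P_1$ be the arc-set polyhedron with facility 1 only, and let $\varphi$ refer to $P_1$.

**Proposition 3.** *Suppose that (A3) holds. Let $(\bar x,\bar y)\in X_{\rm LP}$ and $\sigma=\sum_{t\ge2}\bar y_t$.*

*(a) If $\sigma\ge1$, then $(\bar x,\bar y)\in P$.*

*(b) If $\sigma<1$, put $x'_q=\max\{\bar x_q-\sigma,0\}/(1-\sigma)$ and $S=\{q:\bar x_q>\sigma\}$. Let $\alpha^\top x\le y_1+\gamma$ be valid for $P_1$, with $\alpha\ge\boldsymbol 0$ and $\alpha^\top x'-\gamma=\varphi(x')$. Then*

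$$\sum_{q\in S}\alpha_qx_q\le y_1+(\alpha(S)-\gamma)\sum_{t\ge2}y_t+\gamma\tag{7}$$

*solves (1), and $v(\bar x,\bar y)=(1-\sigma)\varphi(x')-\bar y_1$.*

*Proof.* By (A3), $(\boldsymbol e,\boldsymbol f^t)\in X$ for $t\ge2$. Together with convexity and monotonicity, this gives (a).

For (b), note that $\alpha(S)-\gamma\ge\alpha^\top x'-\gamma=\varphi(x')\ge0$. Hence (7) holds at the points of $X$ with $\sum_{t\ge2}y_t\ge1$. At the other points of $X$, it follows from validity for $P_1$. Its violation at $(\bar x,\bar y)$ is $(1-\sigma)\varphi(x')-\bar y_1$.

The point

$$(1-\sigma)\big(x',\varphi(x')\boldsymbol f^1\big)+\sum_{t\ge2}\bar y_t(\boldsymbol e,\boldsymbol f^t)$$

lies in $P$, and its first component is at least $\bar x$. Thus replacing $\bar y_1$ by $(1-\sigma)\varphi(x')$ moves $(\bar x,\bar y)$ into $P$. No valid inequality with $\beta_1=1$ can therefore have a larger violation than (7). ∎

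**Theorem 1.** *Suppose that (A1)–(A3) hold, $n\ge7$ and $1\le k\le3$. Once the demands are sorted, $O(n+|T|)$ arithmetic operations and comparisons suffice to solve (1) or to conclude that $(\bar x,\bar y)\in P$. Moreover, a linear closed form of size $O(n+|T|)$ and bounded depth decides $P$.*

*Proof.* By Propositions 1–3, it suffices to find the largest left-hand side in (3)–(5) at $x'$, with $\mathcal L=\mathcal L_3$.

Each $J_i$ is an initial segment of $Q$, and each $N_i$ is a final segment with $i$ deleted. One scan of the sorted demands finds all their endpoints. Every vector in $\mathcal L_3$ is constant on each of a bounded number of intervals that partition $Q$. Hence $u^\top x'$ and $u(Q)$ are obtained from prefix sums in constant time.

In the last two families of (6), $u(Q)$ does not depend on $j$ once $i$ is fixed. In both families, $u^\top x'$ is largest when $j$ minimizes $x'_j$ over $J_i$. After computing prefix minima, only $O(n)$ candidates remain.

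For the last assertion, multiply every candidate value by $1-\sigma$. The result is an affine function of $\sigma$, the numbers $\max\{\bar x_q-\sigma,0\}$, and their prefix minima. One selection node takes the maximum of the candidates, and another handles the case $\sigma\ge1$. ∎

## 4 Lower bounds: deficiency four

### 4.1 Embedding linear systems

Let $A$ be a $p\times p'$ matrix with entries in $\{0,\pm1\}$, with $N\ge1$ nonzero entries and with no zero row or column. Let $n_i^+$ and $n_i^-$ be the numbers of entries $1$ and $-1$ in row $i$.

**Theorem 2.** *Let $n=4(N+p)$, and let $M\ge n^4$ be an integer. In polynomial time, one can construct integers $\delta_q$ with $|\delta_q|\le n^4/6$ and an affine map $\Phi:\mathbb R^p\to\mathbb R^n$ with the following properties. The single-facility arc set with*

$$a_q=M+\delta_q,\qquad b_1=(n-3)M,\qquad c=0\tag{8}$$

*satisfies (A1)–(A3) and has deficiency at most four. For every $w\in\mathbb R^p$,*

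$$(\Phi(w),1)\in P\iff A\xi=w\text{ for some }\xi\in[0,1]^{p'}.\tag{9}$$

*Moreover, $(\Phi(w),1)\in X_{\rm LP}$ whenever $-n_i^-\le w_i\le n_i^+$ for all $i$.*

*Proof.* We first define each $\delta_q$, also written $\delta(q)$, as a linear form in parameters $\mu_i,\eta_i$ (one pair for each row) and $\omega_j$ (one for each column).

*Step 1: the commodities.* Row $i$ has four *row commodities* $U_i^+,U_i^-,V_i^+,V_i^-$, with

$$\delta(U_i^\pm)=\pm\mu_i,\qquad\delta(V_i^\pm)=\pm\eta_i.$$

Fix a column $j$, and let $i_1,\dots,i_\nu$ be the rows in which it is nonzero. Form a sequence $E_{j,1},\dots,E_{j,4\nu}$ of row commodities as follows. For $l=1,\dots,\nu$, let

$$(E_{j,2l-1},E_{j,2l})=\begin{cases}(U^+_{i_l},V^+_{i_l}),&A_{i_lj}=1;\\ (V^+_{i_l},U^+_{i_l}),&A_{i_lj}=-1.\end{cases}$$

The second half of the sequence repeats the first half with superscript $-$ in place of $+$.

Column $j$ has $4\nu$ *cycle commodities* $C_{j,0},\dots,C_{j,4\nu-1}$, with

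$$\delta(C_{j,l})=(-1)^l(\omega_j+S_{j,l}),\qquad S_{j,l}=\sum_{l'=1}^{l}(-1)^{l'+1}\delta(E_{j,l'}).$$

In total there are $4p+4N=n\ge8$ commodities.

Since $S_{j,4\nu}=0$, it is consistent to put $C_{j,4\nu}=C_{j,0}$. The triples

$$R_{j,l}=\{C_{j,l-1},\,C_{j,l},\,E_{j,l}\},\qquad l=1,\dots,4\nu,$$

then satisfy $\delta(R_{j,l})=0$. Add these identities over the odd $l$. The row commodities cancel in pairs, so the forms of the cycle commodities of column $j$ sum to zero. In particular, $\delta(Q)=0$.

*Step 2: no other triple has $\delta(R)=0$ identically.* Let $R$ be a triple whose form is identically zero. Each cycle commodity contributes $\pm1$ to the coefficient of exactly one $\omega_j$, so $R$ contains zero or two of them. Three row commodities cannot cancel, because the sum of all their coefficients is odd.

Hence $R$ consists of one row commodity and two cycle commodities $C_{j,l},C_{j,l'}$ of the same column, where $l<l'$ have opposite parity. The forms of these two add up to $\pm(S_{j,l'}-S_{j,l})$.

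The first $2\nu$ steps of the sequence $S_{j,0},S_{j,1},\dots$ introduce $2\nu$ different parameters, and the last $2\nu$ steps remove them in the same order. So $S_{j,l'}-S_{j,l}$ involves exactly $\min\{l'-l,\,4\nu-(l'-l)\}$ parameters. This number must be one, which means that the two commodities are consecutive on the cycle. Different row commodities have different forms, so the third member is determined. Thus $R$ is one of the triples of Step 1.

*Step 3: numerical values.* Assign values from $\{1,\dots,\binom n3+1\}$ to the parameters, one at a time. A triple with a nonzero form excludes at most one value, for the last parameter occurring in that form. We can therefore keep all these forms nonzero.

Each $\delta_q$ is a signed sum of at most $n$ parameters, so $|\delta_q|\le n^4/6\le M/6$. In the arc set (8), we have $a(Q)=nM$, $r=0$ and $\lambda=3M$, and (A1)–(A3) hold. Two demands sum to less than $3M$, and four demands sum to more than $3M$. Hence the deficiency is at most four, and the sets $R$ with $a(R)=3M$ are exactly the triples $R_{j,l}$.

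*Step 4: the map.* Define $z(w)\in\mathbb R^n$ by

$$z_q(w)=\begin{cases}1,&q\text{ is a cycle commodity};\\ n_i^-+w_i,&q=U_i^\pm;\\ n_i^+-w_i,&q=V_i^\pm,\end{cases}$$

and put $\Phi(w)=\boldsymbol e-z(w)/(2N)$. The entries of $z(w)$ sum to $6N$, and $\delta^\top z(w)=0$ by Step 1. Hence

$$a^\top\Phi(w)=(n-3)M=b_1.\tag{10}$$

If $-n_i^-\le w_i\le n_i^+$ for all $i$, then $\boldsymbol 0\le z(w)\le N\boldsymbol e$. This proves the last assertion of the theorem.

By (10), any representation of $(\Phi(w),1)$ as a convex combination of points of $X$ uses only points with $a^\top x=b_1y_1$. Since $a(Q)<2b_1$, these are the origin and the points $(\boldsymbol e-\chi^{R_{j,l}},1)$. The origin has weight zero because the last coordinate is $1$. Thus $(\Phi(w),1)\in P$ if and only if

$$z(w)=\sum_{j,l}\rho_{j,l}\,\chi^{R_{j,l}},\qquad\rho\ge\boldsymbol 0,\qquad\sum_{j,l}\rho_{j,l}=2N\tag{11}$$

has a solution.

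The equations of the cycle commodities say that consecutive weights on each cycle sum to one. Equivalently, there is $\xi_j\in[0,1]$ with $\rho_{j,l}=\xi_j$ for odd $l$ and $\rho_{j,l}=1-\xi_j$ for even $l$. The weights then automatically sum to $2N$.

Each of $U_i^\pm$ receives total weight

$$\sum_{j:A_{ij}=1}\xi_j+\sum_{j:A_{ij}=-1}(1-\xi_j)=n_i^-+(A\xi)_i,$$

and each of $V_i^\pm$ receives $n_i^+-(A\xi)_i$. The remaining equations of (11) therefore say exactly that $A\xi=w$. This proves (9). ∎

**Remark 1.** The threshold is also sharp in terms of the overflow. If $\lambda\le3\min_qa_q$, then the deficiency is at most three. For any $\varepsilon>0$, a large $M$ in (8) gives $\lambda\le(3+\varepsilon)\min_qa_q$, with all demands within a factor $1+\varepsilon$ of each other.

### 4.2 Size and depth of closed forms

For $m\ge1$, consider the following system in variables $g_0,\dots,g_m,h_0,\dots,h_m\in[0,1]$:

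$$h_m=0;\qquad g_i\le2g_{i-1},\quad g_i\le2-2g_{i-1},\quad 4h_{i-1}=g_i+h_i\quad(i=1,\dots,m).\tag{12}$$

**Lemma 1.** *Let $\tau\in[0,1]$. System (12) has a solution with $g_0=\tau$ and $h_0=\tau(1-\tau)$ if and only if $2^m\tau$ is an integer.*

*Proof.* Put $\Lambda(g)=\min\{2g,2-2g\}$ and $\psi(g)=2g-g^2$. The function $\psi$ is strictly increasing on $[0,1]$, and $\psi(\Lambda(g))=4g(1-g)$.

Every solution satisfies $h_i\le g_i(1-g_i)$ for all $i$. This is clear for $i=m$, and the step from $i$ to $i-1$ is

$$4h_{i-1}=g_i+h_i\le\psi(g_i)\le\psi(\Lambda(g_{i-1}))=4g_{i-1}(1-g_{i-1}).$$

Equality for $i=0$ forces $g_i=\Lambda(g_{i-1})$ and $h_i=g_i(1-g_i)$ for all $i\ge1$. Conversely, these values solve (12) provided that $g_m\in\{0,1\}$. Finally, the $m$-fold iterate $\Lambda^m(\tau)$ differs from $2^m\tau$ or from $-2^m\tau$ by an even integer. So it belongs to $\{0,1\}$ exactly when $2^m\tau$ is an integer. ∎

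**Theorem 3.** *For every $m\ge1$, there is a single-facility arc set with $n=124m+24$ commodities, $c=0$, integer demands at most $2n^4$ and deficiency at most four, which satisfies (A1)–(A3) and has the following property. Every closed form of size $s$ and depth $d$ that decides $P$ satisfies*

$$(10s^{d+2})^{d+1}\ge2^m.$$

*If the closed form is linear, then $(10s^2)^{d+1}\ge2^m$.*

*Proof.* We first write (12) with coefficients in $\{0,\pm1\}$. For each $i$, introduce one copy of $g_{i-1}$ and three copies of $h_{i-1}$, each tied to its original by an equation. They replace the coefficients 2 and 4. Turn each of the two inequalities into an equation by adding two slack variables in $[0,1]$. This gives 7 equations with 24 nonzero coefficients for each $i$.

Add the equations $h_m=0$, $g_0=\tau$ and $h_0=\tau(1-\tau)$. We obtain a system $A\xi=w(\tau)$ with $p=7m+3$ and $N=24m+3$. For $\tau\in[0,1]$, its right-hand side satisfies $-n_i^-\le w_i(\tau)\le n_i^+$.

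Apply Theorem 2 with $M=n^4$, and put $\bar x(\tau)=\Phi(w(\tau))$. The coordinates of $\bar x(\tau)$ are polynomials in $\tau$ of degree at most two. For all $\tau\in[0,1]$, the point $(\bar x(\tau),1)$ lies in $X_{\rm LP}$, and by Lemma 1,

$$(\bar x(\tau),1)\in P\iff2^m\tau\in\mathbb Z.\tag{13}$$

Now evaluate a closed form along this curve. In what follows, a single point counts as an interval. Put $\Delta_i=2s^i$, or $\Delta_i=2$ if the closed form is linear. We construct successive partitions of $[0,1]$ into intervals such that, at stage $i$, the following holds on each interval:

> Every node of depth at most $i$ is a quotient of two polynomials of degree at most $\Delta_i$, with a denominator that does not vanish on the interval.

In the linear case, all denominators will be $1$. At stage $0$, one interval suffices.

Take an interval of stage $i$. Consider the numerators of the nodes of depth at most $i$ and the numerators of their pairwise differences. These are at most $s^2$ polynomials of degree at most $2\Delta_i$. Cut the interval at the roots of those that are not identically zero, making each root an interval of its own. This gives at most $4s^2\Delta_i+1\le5s^2\Delta_i$ intervals.

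On each new interval, the signs and the relative order of these nodes are constant. Hence every selection node of depth $i+1$ returns a fixed predecessor, and every divisor is either always zero or never zero. Affine and nonlinear nodes multiply the degree bound by at most $s$. In the linear case the degree bound does not change. This establishes stage $i+1$.

After the refinement for $i=d$, the sign of the output is constant on each of at most $\prod_{i=0}^d5s^2\Delta_i$ intervals. By (13), the output is nonpositive at exactly $2^m+1$ points of $[0,1]$. So there are more than $2^m$ intervals, and both bounds follow. ∎

Thus bounded depth forces size $2^{\Omega(n)}$. Polynomial size forces depth $\Omega(\sqrt{n/\log n})$, and depth $\Omega(n/\log n)$ for linear closed forms.

**Remark 2.** For bounded depth, the exponent is tight up to a factor $\log n$. If $k\le4$, then $D$ is described by $O(n^4)$ inequalities and so has $2^{O(n\log n)}$ vertices. Propositions 1 and 3 then give a linear closed form of bounded depth and size $2^{O(n\log n)}+|T|$.

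### 4.3 Further consequences

Theorem 3 restricts formulas rather than running time. In terms of running time, deficiency four brings in all of linear programming.

**Corollary 1.** *For single-facility arc sets with rational data that satisfy (A1)–(A3) and have deficiency at most four, deciding whether a rational point belongs to $P$ is P-complete under logarithmic-space reductions. The feasibility of an integer system $A'\xi=w'$, $\xi\ge\boldsymbol 0$ of encoding length $L$ reduces to one such question with $O(L)$ commodities.*

*Proof.* If $n\le8$, then $P$ has a bounded number of vertices, and the case $k=0$ is settled in [3]. Otherwise, apply Proposition 1 with $\mathcal L=D$. Inequalities (4) and (5) are then checked by two linear programs over $D$. So the problem is solvable in polynomial time.

Feasibility of linear systems is P-hard [6]. A feasible system of length $L$ has a solution with entries at most $2^{\kappa L}$, for an absolute integer constant $\kappa$ [18, Chap. 10]. After multiplying $w'$ by $2^{-(\kappa+1)L}$, a feasible system thus has a solution with entries at most $2^{-L}$.

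For each coefficient $A'_{ij}$ with $l$ binary digits, introduce variables for $2\xi_j,4\xi_j,\dots,2^{l-1}\xi_j$. Each doubling takes one copy and one addition. Then $A'_{ij}\xi_j$ is a signed sum of variables, and all variables may be restricted to $[0,1]$ without affecting feasibility. The new matrix has $O(L)$ nonzero entries, all equal to $\pm1$. Zero rows are checked directly, and zero columns are deleted. Theorem 2 now gives the reduction.

To work in logarithmic space, replace the greedy choice in Step 3. Give the $K$ parameters the values $8,8^2,\dots,8^K$, and take $M=8^{K+2}$. The form of a triple has coefficients of absolute value at most three, so it remains nonzero unless it is identically zero. Also, $|\delta_q|\le M/6$. The proof of (9) uses no other property of these values. ∎

The coefficients of the cuts also change at the threshold. For deficiency at most three, the entries of all vectors in $\mathcal L_3$ are multiples of $1/12$.

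**Corollary 2.** *In the arc set of Theorem 3, let $\tau^*=2^{-m-1}$. Every valid inequality $\alpha^\top x\le\beta y_1+\gamma$ with integer coefficients that cuts off $(\bar x(\tau^*),1)\in X_{\rm LP}\setminus P$ has $\|\alpha\|_\infty\ge2^{m-2}$.*

*Proof.* Each entry of $w$ occurs in four entries of $z(w)$. Hence

$$F(\tau):=2N\big(\alpha^\top\bar x(\tau)-\beta-\gamma\big)=F_0+F_1\tau+F_2\tau(1-\tau),$$

where $F_0,F_1,F_2$ are integers and $|F_1|,|F_2|\le4\|\alpha\|_\infty$. By (13), $F(0)\le0$ and $F(2\tau^*)\le0$, whereas $F(\tau^*)>0$.

If $F_0\le-1$, then $8\|\alpha\|_\infty\tau^*\ge1$, as required. If $F_0=0$, then $F_2\tau^*<F_1+F_2\le2F_2\tau^*$. So $F_2>0$, the integer $F_1+F_2$ is positive, and $F_2\ge2^m$. ∎

For $m\ge12$, this exceeds the limit of $10^3$ that [3, Sect. 4.3] places on the scaled coefficients.

Finally, one might try to extend the closed forms by weakening the assumptions instead of raising the deficiency. The proof of Proposition 1 shows that (A1) follows from (A2) when $k\ge1$ and $n\ge2k+1$. Neither of the other two assumptions can be removed.

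**Proposition 4.** *The bounds of Theorem 3 hold for arc sets of deficiency zero that*

*(a) have one facility and satisfy (A1) and (A3), or*

*(b) have two facilities and satisfy (A1) and (A2).*

*Proof.* Keep the demands of Theorem 3, and let

$$K=\operatorname{conv}\{x\in\{0,1\}^n:a^\top x\le(n-3)M\}.$$

By (10) and Step 4 of the proof of Theorem 2, the curve $\bar x(\tau)$ meets $K$ exactly when $2^m\tau\in\mathbb Z$.

For (a), take $b_1=nM$ and $c=(n-3)M$. The face $y_1=0$ of $P$ is a copy of $K$.

For (b), take $b_1=nM$, $b_2=(2n-3)M$ and $c=-nM$, so that $r=1$. The inequalities $y_1\ge0$ and $y_1+y_2\ge1$ are valid. The face on which both are tight is a copy of $K$.

In both cases, the deficiency is zero and the corresponding copy of the curve lies in $X_{\rm LP}$. The counting argument of Theorem 3 applies unchanged. ∎

## 5 Conclusion and future work

Under the assumptions of [3], arc sets of deficiency at most $k$ admit exact closed forms of polynomial size and bounded depth if and only if $k\le3$. Here the case $k=0$ is due to [3], and for $n\le6$ the polyhedron $P_1$ has a bounded number of facets. At deficiency four, arbitrary linear programs can be embedded in the separation problem, and bounded-depth closed forms need exponential size.

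Three questions remain open. The first is whether the optimal size at deficiency four is closer to $2^{\Theta(n)}$ or to $2^{\Theta(n\log n)}$. The second concerns tolerances: our hard points are exponentially close to $P$, so the lower bound says nothing about approximate separation. The third is computational. We have run no experiments, and it would be useful to know how many calls to row generation Theorem 1 saves in practice.

## References

1. Atamtürk, A., Rajan, D.: On splittable and unsplittable flow capacitated network design arc-set polyhedra. Math. Program. 92, 315–333 (2002)
2. Brockmüller, B., Günlük, O., Wolsey, L.A.: Designing private line networks: polyhedral analysis and computation. Trans. Oper. Res. 16, 7–24 (2004)
3. Chen, L., Chen, W.-K., Yang, M.-M., Dai, Y.-H.: An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. arXiv:2009.12550 (2020)
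4. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17, 806–821 (2006)
5. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556 (2021)
6. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inf. Process. Lett. 8, 96–97 (1979)
7. Fulkerson, D.R.: Blocking and anti-blocking pairs of polyhedra. Math. Program. 1, 168–194 (1971)
8. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
9. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
10. Greening, L.M., Dey, S.S., Erera, A.L.: Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018
11. van Hoesel, S.P.M., Koster, A.M.C.A., van de Leensel, R.L.M.J., Savelsbergh, M.W.P.: Polyhedral results for the edge capacity polytope. Math. Program. 92, 335–358 (2002)
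12. Hojny, C., et al.: Knapsack polytopes: a survey. Ann. Oper. Res. 292, 469–517 (2020)
13. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. 28, 1460–1509 (1999)
14. Nemhauser, G.L., Trotter, L.E.: Properties of vertex packing and independence system polyhedra. Math. Program. 6, 48–61 (1974)
15. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
16. Pokutta, S., Van Vyve, M.: A note on the extension complexity of the knapsack polytope. Oper. Res. Lett. 41, 347–350 (2013)
17. Průša, D., Werner, T.: Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM J. Optim. 29, 1745–1771 (2019)
18. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
19. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. 94, 103–114 (2017)

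## Appendix

### Proof of Proposition 2

Every triple is a relief set. So $D$ is described by nonnegativity and the relief sets with at most three elements.

**Feasibility.** Clearly $u^0\in D$. If $j\in J_i$, then $\{i,j\}$ is not a relief set, so every relief set has an element outside it. Hence $\boldsymbol e-\boldsymbol e^i-\boldsymbol e^j\in D$.

Now let $u=u^{I,\theta}$ be one of the other vectors in (6), with $i=\max I$. Its entries outside $I$ are at least $\frac12$. We check the relief sets by size.

- A relief set of size one is a heavy commodity, which has entry $1$.
- Let $\{q,q'\}$ be a relief set. If it avoids $I$, its weight is at least $1$. Otherwise, say $q\in I$. No two elements of $J_i\cup\{i\}$ form a relief set, so $q'\notin I$. Since $a_i\ge a_q$, we have $q'\in N_i$. The weight is therefore at least $\theta+(1-\theta)=1$.
- In the three families, every triple has weight at least $0+\frac12+\frac12$, $\frac13+\frac13+\frac13$ and $\frac14+\frac14+\frac12$, respectively.

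Thus $\mathcal L_3\subseteq D$.

**The values at a vertex.** Let $u$ be a vertex of $D$. Then $u\le\boldsymbol e$, because an entry larger than $1$ occurs in no active constraint. We extend the perturbation argument for half-integrality from [14]. For $0<\theta<\frac12$, define $\pi^\theta\in\mathbb R^n$ by

$$\pi^\theta_q=\begin{cases}1,&u_q=\theta;\\ -1,&u_q=1-\theta;\\ 0,&\text{otherwise},\end{cases}$$

and let $\Theta=\{\theta:\pi^\theta\ne\boldsymbol 0\}$. The vectors $\pi^\theta$ with $\theta\in\Theta$ have disjoint supports, so they are linearly independent.

Moving from $u$ along $\pi^\theta$ preserves all active nonnegativity constraints and all active constraints of relief sets of size one or two. Every triple has weight at least $1$, so an active triple has minimum weight and carries the three smallest values of $u$. All active triples therefore impose one and the same linear equation on the span of the $\pi^\theta$.

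Since $u$ is a vertex, it follows that $|\Theta|\le1$. Moreover, if $\Theta=\{\theta\}$, then there is an active triple $R$ with $\pi^\theta(R)\ne0$.

In the latter case, all entries of $u$ belong to $\{0,\theta,\frac12,1-\theta,1\}$. If $R$ carried the value $1-\theta$, its other two values would be $0$ and $\theta$, giving $\pi^\theta(R)=0$. So $R$ carries $\theta$ at least once, and its remaining values lie in $\{0,\frac12,1\}$. Since the three values sum to $1$, they are either $(\frac14,\frac14,\frac12)$ or $(\frac13,\frac13,\frac13)$.

**Identification.** If $u\ge u'$ for some $u'\in D$, then $u$ is the midpoint of $u'\in D$ and $2u-u'\in D$, and so $u=u'$. It remains to find $u'\in\mathcal L_3$ with $u\ge u'$. In each case below, we use that heavy commodities have entry $1$, and that $u_q\ge1-u_i$ for $q\in N_i$.

1. *$\Theta=\varnothing$.* All entries lie in $\{0,\frac12,1\}$. The set $Z$ of zero entries is not a relief set, so $|Z|\le2$. If $Z=\varnothing$, then $u\ge u^0$. If $Z=\{i\}$, then $u\ge u^{\{i\},0}$. If $Z=\{j,i\}$ with $j<i$, then $j\in J_i$, and the triples containing $Z$ give $u\ge\boldsymbol e-\boldsymbol e^i-\boldsymbol e^j$.

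2. *The three smallest values are $\frac14,\frac14,\frac12$.* Exactly two commodities $j<i$ have entry $\frac14$, and all other entries are at least $\frac12$. The pair $\{j,i\}$ is not a relief set, so $j\in J_i$. Hence $u\ge u^{\{i,j\},1/4}$.

3. *The three smallest values are $\frac13,\frac13,\frac13$.* Let $i$ be the largest index with $u_i=\frac13$. No two commodities with entry $\frac13$ form a relief set, so all of them lie in $J_i\cup\{i\}$. Every entry is at least $\frac13$, and the entries outside $J_i\cup\{i\}$ are at least $\frac12$. Hence $u\ge u^{J_i\cup\{i\},1/3}$.

In every case, $u\in\mathcal L_3$. ∎
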